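# The Price of an Unmeasured Network: Tight Bounds for Goodput-Oblivious Prefix Key–Value Placement under Equal Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planners for prefix Key–Value (KV) caches use measured transfer costs to decide what each worker stores. We ask how much of the optimal saving can be guaranteed without these measurements. Consider $M$ workers with equal memory budgets, any prefix tree, and known demand and recomputation costs. The links form $d$ known classes, each with one unknown fetch cost. We show that a single lottery over placements is, in expectation, within a factor

$$
\psi(M,d)=\begin{cases} d\left(1+\ln\left(\tfrac12+M/d^2\right)\right), & d\le\sqrt{2M},\\ \sqrt{2M}, & d\ge \sqrt{2M}\end{cases}
$$

of the optimum on every such network. This factor is worst-case optimal up to $1+o(1)$ as $M\to\infty$, uniformly in $d$. A polynomial-time planner attains $\frac{e}{e-1}\psi$. When each requester has its own unknown fetch cost, the optimal factor is $(\sqrt3/2+o(1))\sqrt M$. One fixed placement attains $O(\psi)$ if costs depend only on the requester, whereas fixed placements can lose $\lfloor M/2\rfloor$ if every link has its own cost.

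## I. Introduction

A worker serving a Large Language Model (LLM) has three ways to obtain the KV state of a prefix chunk: keep it resident, fetch it from a peer, or recompute it. Wang and Buyya [1] turn this choice into a placement problem on a prefix tree. Their measurements show that the crossover between fetching and recomputing moves with hardware, prefix depth, and network goodput. Their planner, PrefixPlace, therefore takes profiled transfer costs as input and gives a $1/2$-approximation for those costs.

Goodput, however, depends on other traffic and can change after the chunks have been placed. This raises a question: *how good can a placement be for all goodputs at once?*

Letting each worker serve only its own demand can lose a factor $M$. Doing better requires a hedge, because a slower link does not reduce all savings proportionally. It makes some chunks worthless to fetch while barely affecting others, and which chunks survive differs among requesters. There are also exponentially many networks to guard against, and computing the optimum for even one is NP-hard [1].

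We answer the question for equal budgets and one fetch cost per link, and make three contributions.

- **The price of $d$ unknown goodputs.** The best worst-case ratio is $(1-o(1))\psi(M,d)$ (Theorems 1 and 4). It is logarithmic for one unknown. It stops growing at $d=\sqrt{2M}$, far below the number of links.
- **Planners with guarantees.** A Linear Program (LP) yields a lottery with ratio $\frac e{e-1}\psi$ (Theorem 1). If costs depend only on the requester, a single placement has ratio $O(\psi)$ (Theorem 2). For unrestricted link costs, randomization is necessary (Proposition 1).
- **A sharp constant for requester-side costs.** With one unknown per requester, the ratio is asymptotic to $\sqrt{3M}/2$ (Theorems 3 and 5). Given a prior on goodputs, the greedy algorithm of [1] attains this ratio on average over the prior.

**Table I.** Best worst-case ratio under equal budgets.

| Unknown fetch costs | Lottery | Fixed placement |
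|---|---|---|
| One, common to all links | $\ln M+O(1)$ | $\Theta(\log M)$ |
| One per class, $d$ classes | $(1-o(1))\psi(M,d)$ | $\Theta(\psi)$ for requester-side classes |
| One per requester | $(\sqrt3/2+o(1))\sqrt M$ | $\Theta(\sqrt M)$ |
| One per link | $\sqrt{2M}-O(1)$ | $\Theta(M)$ |

Sections II and III set up and decompose the problem. Section IV gives the planners and Section V the matching lower bounds. Section VI discusses earlier work, and Section VII concludes.

## II. Problem Setting

### A. Placements and savings

We use the model of [1]. A prefix tree has a set $V$ of $n$ equal-sized chunks below a free dummy root. There are $M\ge2$ workers, each with budget $k\le n$. A *target* is a parent-closed set of at most $k$ chunks, and $\mathcal C$ is the family of targets. A *placement* is a tuple $T=(T_1,\dots,T_M)\in\mathcal C^M$.

Worker $m$ has demand $\Lambda_m(b)\ge0$ and recomputation cost $w_m(b)\ge0$ for chunk $b$. Write $c_m(b)=\Lambda_m(b)w_m(b)$, and extend chunk weights additively to sets.

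A *link* is a pair $(m,h)$ of a requester $m$ and a holder $h\ne m$. Since chunks have equal size, a link's goodput determines one fetch cost $f_{mh}\in[0,\infty]$ for all chunks. Put $f_{mm}=0$. On *network* $f$, the saving is

$$
F_f(T)=\sum_{m,b}\Lambda_m(b)\max_{h:\,b\in T_h}[w_m(b)-f_{mh}]_+ ,
$$

where an empty maximum is zero. Let $F_f^*=\max_T F_f(T)$.

### B. Unknown goodputs

The planner knows a partition of the links into classes $E_1,\dots,E_d$, some possibly empty. A network is *consistent* if it is constant on each class. For example, the two-group topology of [1] has two classes: links within a group and links between groups. A partition is *requester-side* if the class of $(m,h)$ depends only on $m$.

A lottery over placements has *ratio* $\rho$ if

$$
\mathbb E\,F_f(T)\ \ge\ F_f^*/\rho\qquad\text{for every consistent } f .
$$

Let $\rho(M,d)$ be the supremum, over instances and partitions, of the best achievable ratio. Let $\rho_{\rm req}(M,d)$ be the same quantity for requester-side partitions.

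### C. The local baseline

Let $L_m=\max_{C\in\mathcal C}c_m(C)$ and $L=\sum_mL_m$. We assume $L>0$, since otherwise all savings vanish. The *Independent* placement of [1] gives each worker a target attaining $L_m$, and it saves at least $L$ on every network.

Budgets are equal, so no holder can offer requester $m$ more than $L_m$. Hence $F^*_f\le ML$, and Independent has ratio $M$. It can be this bad even for $d=1$: take $k=1$, identical workers, $M$ almost equally valuable chunks, and free links.

## III. Threshold Decomposition and Service Plans

### A. All-or-nothing links

For a network $t$, define

$$
H_t(T)=\sum_{m,b}c_m(b)\,\mathbf 1\{\exists h:\ b\in T_h,\ t_{mh}\le w_m(b)\},\qquad H_t^*=\max_TH_t(T).
$$

We say that a pair $(m,b)$ is *served* when its indicator is one. Let $\Theta=\{w_m(b)\}_{m,b}\cup\{\infty\}$. Rounding each link's threshold up to $\Theta$ does not change $H_t$. We therefore identify consistent thresholds with vectors $t\in\Theta^d$.

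**Lemma 1 (Threshold decomposition).** *If $\xi$ is uniform on $(0,1]$, then $F_f(T)=\mathbb E_\xi H_{f/\xi}(T)$. Consequently, a lottery with $\mathbb E H_t(T)\ge H_t^*/\rho$ for all $t\in\Theta^d$ has ratio $\rho$.*

*Proof.* For scalars, $[w-f]_+=w\Pr(f/\xi\le w)$. Apply this to each pair $(m,b)$, using its cheapest holder. The identity gives $F_f^*\le\mathbb E_\xi H^*_{f/\xi}$, and $f/\xi$ is consistent whenever $f$ is. ∎

**Lemma 2 (Rank bound).** *Let $\alpha$ be a distribution on $\Theta$ and $R(\tau)=\sum_{\tau'\le\tau}\alpha_{\tau'}$. If $g\ge0$ is nonincreasing and $\lambda>0$, then*

$$
\sum_\tau\alpha_\tau\, g(\lambda R(\tau))\le\frac1\lambda\int_0^\infty g(s)\,ds .
$$

*Proof.* The left side is a right-endpoint Riemann sum for $\int_0^1g(\lambda x)\,dx$. ∎

### B. Service plans

Let $\mathcal P$ be the convex hull of the indicator vectors of targets. A *plan* is a vector $z\ge0$ for which there are $x_1,\dots,x_M\in\mathcal P$ with

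$$
z_{mhb}\le x_{hb},\qquad \sum_h z_{mhb}\le1 .
$$

Here $z_{mhb}$ is the extent to which $h$ supplies $b$ to $m$, and $h=m$ is allowed. Let $\mathcal Z$ be the polytope of plans. A plan is *integral* if it is a 0/1 vector and the $x_h$ can be chosen as indicators of targets. Let $\mathcal Z_0\subseteq\mathcal Z$ be the convex hull of the integral plans.

Define the local value, the value carried by class $i$, and the total value by

$$
\ell(z)=\sum_{m,b}c_m(b)z_{mmb},\qquad
X_i(z,\tau)=\sum_{(m,h)\in E_i}\ \sum_{b:\,w_m(b)\ge\tau}c_m(b)z_{mhb},
$$

$$
S_t(z)=\ell(z)+\sum_iX_i(z,t_i).
$$

**Lemma 3 (Plans and placements).**

1. *For each $t$, some integral plan $y$ has $S_t(y)=H_t^*$.*
2. *For each $z\in\mathcal Z_0$, some lottery has $\mathbb EH_t(T)\ge S_t(z)$ for all $t$.*
3. *If $z\in\mathcal Z$ and each worker $h$ independently draws a target with marginals $x_h$, then $\mathbb EH_t(T)\ge(1-1/e)S_t(z)$ for all $t$.*

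*Proof.* For (1), assign each pair served by an optimal placement to one holder that serves it.

For (2), an integral plan counts only pairs served by its placement, and it counts each at most once. Take convex combinations.

For (3), fix $(m,b)$ and let $\sigma\le1$ be the sum of $z_{mhb}$ over all $h$ with $t_{mh}\le w_m(b)$. The pair is served with probability at least $1-e^{-\sigma}\ge(1-1/e)\sigma$. Multiply by $c_m(b)$ and sum. ∎

The polytope $\mathcal P$ has a compact description through the dynamic program of [1]. Number the chunks in preorder. From state $(i,j)$, either skip the subtree of chunk $i$, or, if $j\ge1$, take chunk $i$ and move to $(i+1,j-1)$. Paths from $(1,k)$ to position $n+1$ correspond exactly to targets.

Thus $\mathcal P$ is a projection of a unit-flow polytope on an acyclic graph with $O(nk)$ arcs. Decomposing a flow into paths gives a distribution over targets with the required marginals.

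## IV. Oblivious Planners

### A. The placement game

We let the planner play against a relaxed adversary. Its strategies include every true network and form a polytope, so the game is bilinear. The main step is to show that the planner still has a good reply to each of them.

**Lemma 4 (Universal plan).** *Let $\mathcal Y$ be $\mathcal Z_0$ or $\mathcal Z$. There is a plan $z^*\in\mathcal Y$ with*

$$
S_t(z^*)\ge H_t^*/\psi(M,d)\qquad\text{for all }t\in\Theta^d .
$$

*For $\mathcal Y=\mathcal Z$, it can be computed in polynomial time.*

*Proof.* Define

$$
\kappa_{i\tau}=\max_{z\in\mathcal Y}X_i(z,\tau),\qquad \Gamma_i=\sum_{(m,h)\in E_i}L_m .
$$

Since $\sum_bc_m(b)x_{hb}\le L_m$, we have $\kappa_{i\tau}\le\Gamma_i$. Also $\sum_i\Gamma_i=(M-1)L$.

*The game.* The adversary chooses a plan $y\in\mathcal Y$, a distribution $\alpha_i$ on $\Theta$ for each class, and numbers $u_{i\tau}$, subject to

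$$
0\le u_{i\tau}\le\alpha_{i\tau}\kappa_{i\tau},\qquad
\sum_{\tau'\ge\tau}u_{i\tau'}\le X_i(y,\tau)\qquad\text{for all }i,\tau. \tag{1}
$$

These choices form a polytope $\mathcal Q$. The adversary claims the value $W$, and a plan $z$ earns $B(z)$, where

$$
W=\ell(y)+\sum_{i,\tau}u_{i\tau},\qquad B(z)=\ell(z)+\sum_{i,\tau}\alpha_{i\tau}X_i(z,\tau).
$$

Each true vector $t$ gives a point of $\mathcal Q$. Take $y$ from Lemma 3(1), concentrate $\alpha_i$ on $t_i$, and set $u_{it_i}=X_i(y,t_i)$, with all other $u_{i\tau}$ zero. At this point $W=H_t^*$ and $B(z)=S_t(z)$.

The payoff $B(z)-W/\psi$ is affine in each player's strategy. By the minimax theorem, it suffices to fix a point of $\mathcal Q$ and prove $W\le\psi A$, where $A=\max_{z\in\mathcal Y}B(z)$.

*Three replies.* Let $R_i(\tau)=\sum_{\tau'\le\tau}\alpha_{i\tau'}$. Then

$$
A\ge L,\qquad A\ge\kappa_{i\tau}R_i(\tau),\qquad A\ge\ell(y)+\sum_{i,\tau}u_{i\tau}R_i(\tau). \tag{2}
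$$

The first inequality comes from Independent. The second comes from a plan attaining $\kappa_{i\tau}$, because $X_i(z,\cdot)$ is nonincreasing. The third comes from playing $z=y$, since (1) gives

$$
\sum_\tau\alpha_{i\tau}X_i(y,\tau)\ge\sum_\tau\alpha_{i\tau}\sum_{\tau'\ge\tau}u_{i\tau'}=\sum_{\tau'}u_{i\tau'}R_i(\tau').
$$

*Combining the replies.* Fix $\lambda\ge1$. The third inequality in (2) yields

$$
W\le\lambda A+\sum_{i,\tau}u_{i\tau}\,[1-\lambda R_i(\tau)]_+ .
$$

Put $v_i=\Gamma_i/(\lambda A)$. If $\alpha_{i\tau}=0$, then $u_{i\tau}=0$. Otherwise, (1), the bound $\kappa_{i\tau}\le\Gamma_i$, and the second inequality in (2) give

$$
u_{i\tau}\le\alpha_{i\tau}\,\lambda A\,\min\{v_i,\ 1/(\lambda R_i(\tau))\}.
$$

Lemma 2 therefore bounds the sum for class $i$ by $A\phi(v_i)$, where

$$
\phi(v)=\int_0^1\min\{v,1/s\}(1-s)\,ds=
\begin{cases}v/2,&v\le1,\\ \ln v+\dfrac1{2v},&v\ge1.\end{cases}
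$$

The integral form shows that $\phi$ is increasing and concave, with $\phi(v)\le v/2$. Since $A\ge L$, we have $\sum_iv_i\le(M-1)/\lambda$. Jensen's inequality now gives

$$
\frac WA\le\lambda+d\,\phi\!\left(\frac{M-1}{d\lambda}\right). \tag{3}
$$

It remains to choose $\lambda$.

- If $d\ge\sqrt{2M}$, take $\lambda=\sqrt{M/2}$. Then (3) is at most $\lambda+M/(2\lambda)=\sqrt{2M}$.
- If $2\le d<\sqrt{2M}$, put $v=\frac12+M/d^2>1$ and $\lambda=d(1-\frac1{2v})\ge1$. Then $M/(d\lambda)=v$, so (3) is at most $d(1+\ln v)$.
- If $d=1$, take $\lambda=1$. Then (3) equals $1+\ln(M-1)+\frac1{2(M-1)}\le1+\ln M$.

In each case $W\le\psi A$.

*Computation.* For $\mathcal Y=\mathcal Z$, each $\kappa_{i\tau}$ is the value of a polynomial-size LP, so $\mathcal Q$ has a polynomial-size description. The expression $\min_{\mathcal Q}(B(z)-\eta W)$ is an LP whose objective coefficients are affine in $(z,\eta)$. By LP duality, its nonnegativity is equivalent to a linear system in $z$, $\eta$, and dual variables. Maximizing $\eta$ over this system with $z\in\mathcal Z$ gives $\eta\ge1/\psi$ and the required plan. ∎

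> **Algorithm 1: Goodput-oblivious placement**
> 1. Compute $\kappa_{i\tau}$ over $\mathcal Z$ for every class $i$ and threshold $\tau$.
> 2. Solve the LP of Lemma 4 to obtain $z^*$ and $x_1,\dots,x_M$.
> 3. Let each worker $h$ independently draw a target with marginals $x_h$.

**Theorem 1 (Upper bound).** *For all $M\ge2$ and $d\ge1$, we have $\rho(M,d)\le\psi(M,d)$. Algorithm 1 runs in polynomial time and has ratio $\frac e{e-1}\psi(M,d)$.*

*Proof.* Combine Lemma 4 for $\mathcal Z_0$ with Lemma 3(2), and Lemma 4 for $\mathcal Z$ with Lemma 3(3). Then apply Lemma 1. ∎

### B. One fixed placement

Under requester-side costs, all remote holders are interchangeable. The hedge can then be spread across workers within a single placement.

We use the following inequality of Boucheron, Lugosi, and Massart [2]. Let $Y\ge0$ be a function of independent variables, and let $Y^{(h)}$ be a function of all but the $h$-th. If $0\le Y-Y^{(h)}\le1$ for all $h$ and $\sum_h(Y-Y^{(h)})\le Y$, then

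$$
\Pr(Y\le\mathbb EY-s)\le e^{-s^2/(2\mathbb EY)}\qquad\text{for } 0<s\le\mathbb EY .
$$

**Theorem 2 (Fixed placement).** *For every requester-side partition into $d$ classes, one placement has ratio $O(\psi(M,d))$ on all consistent networks. It can be found in expected polynomial time.*

*Proof.* Take $z^*\in\mathcal Z$ from Lemma 4. The $\lceil M/2\rceil$ workers with the largest $L_m$ store their Independent targets. This ensures $H_t(T)\ge L/2$ for all $t$.

The other $\lfloor M/2\rfloor\ge M/3$ workers draw independent targets with marginals $\frac1M\sum_hx_h$. Let $U$ be the union of these random targets. For every $m$ and $b$,

$$
\Pr(b\in U)\ge1-e^{-\frac13\sum_hx_{hb}}\ge\tfrac14\min\Big\{1,\sum_hx_{hb}\Big\}\ge\tfrac14\sum_hz^*_{mhb}.
$$

Let $N_i$ be the requesters of class $i$, and put $L^{(i)}=\sum_{m\in N_i}L_m$. Classes with $L^{(i)}=0$ can be ignored. Define

$$
Y_i(\tau)=\sum_{m\in N_i}\ \sum_{b\in U:\,w_m(b)\ge\tau}c_m(b),\qquad \mu_i(\tau)=\mathbb EY_i(\tau).
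$$

Then $\mu_i(\tau)\ge X_i(z^*,\tau)/4$ and $H_t(T)\ge\sum_iY_i(t_i)$.

Deleting one random target lowers $Y_i(\tau)$ by at most $L^{(i)}$, and these decreases sum to at most $Y_i(\tau)$. The inequality of [2] therefore gives

$$
\Pr\big(Y_i(\tau)\le\mu_i(\tau)/2\big)\le e^{-\mu_i(\tau)/(8L^{(i)})}.
$$

Let $D_i=\max_\tau[\mu_i(\tau)/4-Y_i(\tau)]_+$. Thresholds with $\mu_i(\tau)<L^{(i)}$ contribute at most $L^{(i)}/4$.

For $j\ge0$, consider the thresholds with $2^j\le\mu_i(\tau)/L^{(i)}<2^{j+1}$. If the largest of them has $Y_i>\mu_i/2$, then none of them contributes, because $Y_i$ is nonincreasing. Otherwise they contribute at most $2^{j-1}L^{(i)}$. Hence

$$
\mathbb ED_i\le\Big(\tfrac14+\sum_{j\ge0}2^{j-1}e^{-2^j/8}\Big)L^{(i)}\le6L^{(i)} .
$$

With probability at least $1/2$, we have $\sum_iD_i\le12L$. This condition can be checked in polynomial time, so we resample until it holds. Then, for every $t$,

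$$
H_t^*/\psi\le S_t(z^*)\le L+4\sum_i\mu_i(t_i)\le L+16\big(H_t(T)+12L\big)=O(H_t(T)).
$$

Lemma 1 completes the proof. ∎

### C. One unknown per requester

Requester-side costs also improve the leading constant. A worker that holds a target for others can choose one that it values itself, and so earn local and remote savings together.

WorkerGreedy [1] takes nonnegative coefficients $a_m(b)$ and $\Delta(b)$ and visits the workers in a fixed order. It gives worker $h$ a target $C$ maximizing $a_h(C)$ plus the $\Delta$-value of the chunks of $C$ that no earlier worker stores.

**Theorem 3 (Requester-side upper bound).** *We have $\rho_{\rm req}(M,M)\le\sqrt{3M}/2+O(1)$. Moreover, given any prior on requester-side costs $(f_m)$, run WorkerGreedy in any order with*

$$
a_m(b)=\Lambda_m(b)\,\mathbb E\min\{w_m(b),f_m\},\qquad \Delta(b)=\sum_m\Lambda_m(b)\,\mathbb E[w_m(b)-f_m]_+ .
$$

*Its output satisfies $\mathbb EF_f^*\le(\sqrt{3M}/2+O(1))\,\mathbb EF_f(T)$.*

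*Proof.* Fix any distribution of $t\in\Theta^M$, and let $R_m(\tau)=\Pr(t_m\le\tau)$. Write $R_{mb}=R_m(w_m(b))$. Run WorkerGreedy with

$$
a_m(b)=c_m(b)(1-R_{mb}),\qquad \Delta(b)=\sum_mc_m(b)R_{mb}.
$$

When $t$ is obtained from $f/\xi$ as in Lemma 1, these are the coefficients in the statement. Let $T$ be the output, $U=\bigcup_hT_h$, and $A=\mathbb EH_t(T)$. We prove

$$
\mathbb EH_t^*\le\big(\sqrt{3M}/2+O(1)\big)A. \tag{4}
$$

The second claim then follows from Lemma 1. The first follows from the minimax theorem for the finite game between placements and threshold vectors, together with Lemma 1.

*Greedy gains.* Let $g_h$ be the gain of worker $h$, so that $\sum_hg_h=A$. For every target $C$,

$$
g_h\ge a_h(C)+\Delta(C\setminus U). \tag{5}
$$

Apply (5) to the Independent targets and sum. This gives $L\le A+\Delta(U)\le2A$. In particular $A>0$, and (4) is immediate for $M\le5$.

Now let $M\ge6$ and $\delta=4/\sqrt{3M}<1$. Define

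$$
r(C)=\sum_m\sum_{b\in C\setminus U}c_m(b)\min\{R_{mb},\delta\}.
$$

The term of worker $h$ in $r(C)$ is at most $\delta c_h(C\setminus U)$. Hence (5) implies $g_h\ge(1-\delta)c_h(C\setminus U)+r(C)$. With $\zeta_h=g_h/(1-\delta)$, we obtain

$$
c_h(C\setminus U)+r(C)\le\zeta_h\qquad\text{for all }h\text{ and }C. \tag{6}
$$

Put $Z=\sum_h\zeta_h$, $\zeta_0=\min_h\zeta_h$, and $\lambda=Z/(\delta M)$. Then $r(C)\le\zeta_0\le\lambda\delta$.

*The value of one more target.* Fix $t$ in the support and a target $C$. Write

$$
r=r(C),\qquad u_m=\sum_{b\in C\setminus U:\ w_m(b)\ge t_m}c_m(b),\qquad s_m=\lambda R_m(t_m)>0 .
$$

Every chunk counted in $u_m$ has $R_{mb}\ge R_m(t_m)$. Therefore $\lambda r\ge\sum_mu_m\min\{s_m,\lambda\delta\}$.

If $r=0$, all $u_m$ vanish. This always happens if $\zeta_0=0$, and then (7) below is trivial. Otherwise, $r\le\lambda\delta$ gives $\lambda\ge\sum_mu_m\min\{s_m/r,1\}$, that is,

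$$
\sum_mu_m\le\lambda+\sum_mu_m[1-s_m/r]_+ .
$$

By (6), $u_m\le(\zeta_m-\zeta_0)+(\zeta_0-r)$. For $s\le r\le\zeta_0$, we also have

$$
(\zeta_0-r)(1-s/r)=\zeta_0+s-r-\zeta_0s/r\le(\sqrt{\zeta_0}-\sqrt s)^2 .
$$

Thus $u_m[1-s_m/r]_+\le\gamma_m(s_m)$, where

$$
\gamma_m(s)=(\zeta_m-\zeta_0)[1-s/\zeta_0]_++[\sqrt{\zeta_0}-\sqrt s]_+^2 .
$$

This function does not depend on $C$. It is nonincreasing and has integral $\zeta_m\zeta_0/2-\zeta_0^2/3$. By Lemma 2,

$$
\mathbb E\max_C\sum_mu_m\le\lambda+\frac1\lambda\Big(\frac{Z\zeta_0}2-\frac{M\zeta_0^2}3\Big)\le\lambda+\frac{3Z^2}{16M\lambda}=2\lambda. \tag{7}
$$

*Comparison with the optimum.* In an optimal placement for $t$, the locally served pairs are worth at most $L$. The remotely served pairs whose chunk lies in $U$ are also served by $T$. The remaining served pairs are worth at most $M\max_C\sum_mu_m$. Hence

$$
\mathbb EH_t^*\le3A+2\lambda M=\Big(3+\frac2{\delta(1-\delta)}\Big)A=\Big(\frac{\sqrt{3M}}2+3+\frac2{1-\delta}\Big)A,
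$$

which proves (4). ∎

## V. Worst-Case Evaluation

We test the upper bounds with explicit instances, organized around four Research Questions (RQs). All constructions except that of RQ3 follow one template.

### A. Scenario construction

Take a finite list of *scenarios*. Scenario $\sigma$ has a weight $q_\sigma$, a set $N_\sigma$ of active workers, a value $u_\sigma$, and an integer level $j_{\sigma m}\ge1$ for each active worker. The weights sum to at most one. Some links may be declared *closed*, and the others are *open*.

Set $k=1$ and fix a large $K$. For each scenario, attach $M$ chunks of type $\sigma$ to the root. For these chunks, an active worker $m$ has recomputation cost $K^{j_{\sigma m}}$ and demand $u_\sigma K^{-j_{\sigma m}}$. Other workers have no demand for them.

With probability $q_\sigma$, choose the network in which each open link into $m\in N_\sigma$ costs $K^{j_{\sigma m}-1}$ and all other links cost $\infty$. With the remaining probability, all links cost $\infty$. Links into a worker with no demand at all are irrelevant, and may be added to any class and given its cost.

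Let $R_m(j)$ be the total weight of the scenarios in which $m$ is active at a level at most $j$. Define

$$
r_\sigma=u_\sigma\sum_{m\in N_\sigma}R_m(j_{\sigma m}),
$$

$$
\beta_h=\max_\sigma\Big(u_\sigma\mathbf 1\{h\in N_\sigma\}+r_\sigma\mathbf 1\{h\text{ has an open link into }N_\sigma\}\Big).
$$

**Lemma 5 (Scenario bound).** *Suppose that, for each $\sigma$, at least $M'$ holders $h$ have open links to all of $N_\sigma\setminus\{h\}$. Every lottery that has ratio $\rho$ on the networks above satisfies*

$$
\rho\ge\Big(1-\frac1K\Big)\frac{M'\sum_\sigma q_\sigma u_\sigma|N_\sigma|}{\sum_h\beta_h}.
$$

*Proof.* In scenario $\sigma$, give the $M'$ holders distinct chunks of type $\sigma$. This saves at least $(1-1/K)M'u_\sigma|N_\sigma|$.

Now fix any placement. If $h$ stores a chunk of type $\sigma$, it saves itself $u_\sigma\mathbf 1\{h\in N_\sigma\}$. It saves another worker $m\in N_\sigma$ at most $u_\sigma$. It does so only if their link is open and $m$ is active in the drawn scenario at a level at most $j_{\sigma m}$. The expected saving of the placement is therefore at most $\sum_h\beta_h$.

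Averaging the lottery's guarantee over the drawn network proves the lemma. ∎

Since $\rho(M,d)$ and $\rho_{\rm req}(M,d)$ are suprema over instances, we may let $K\to\infty$.

### B. RQ1: is $\psi$ the right function?

**Theorem 4 (Lower bound).**

1. *For $1\le d\le M$, $\rho_{\rm req}(M,d)\ge d\ln(1+\lfloor M/d\rfloor/d)$.*
2. *For $3\le d\le\sqrt{2M}$, $\rho(M,d)\ge(1-4/d)\,\psi(M,d)$.*

*Consequently, $\rho(M,d)\ge(1-O(1/\log M))\psi(M,d)$ uniformly in $d$, and $\rho(M,d)\ge\sqrt{2M}-5$ for $d\ge\sqrt{2M}$. Also $\rho_{\rm req}(M,d)=\Theta(\psi(M,d))$.*

*Proof.* (1) Form $d$ teams of $s=\lfloor M/d\rfloor$ workers. All links are open, and the links into each team form a class. For each team and each level $j\le J$, create a scenario in which that team is active, with

$$
q=\frac1{dJ},\qquad u=\frac1{1+sj/(dJ)} .
$$

Then $u+r=1$, so $\beta_h\le1$. Lemma 5 with $M'=M$ gives

$$
\rho_{\rm req}(M,d)\ge\frac sJ\sum_{j=1}^J\frac1{1+sj/(dJ)}, \tag{8}
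$$

which tends to $d\ln(1+s/d)$ as $J\to\infty$.

(2) Let $p=\lfloor(d-1)/2\rfloor$ and $s=\lfloor M/(2p)\rfloor$. From $2p\le d-1$ and $M\ge d^2/2$,

$$
\frac M{2p}-\frac{2pM}{d^2}=\frac{M(d^2-4p^2)}{2pd^2}\ge\frac{2d-1}{2(d-1)}>1 .
$$

Hence $s/(2p)\ge M/d^2\ge1/2$.

Form $2p$ teams of size $s$ and pair them into $p$ *pods*. Close the links inside each pod, and put all closed links in one class. The open links into each team form another class. This uses $2p+1\le d$ classes.

Put $q=1/(s(J+1))$ and $J'=\lfloor(J+s(J+1)/p)/2\rfloor\ge J$. Create two kinds of scenarios, all of weight $q$.

- For each pod and each $1\le j\le J$, both teams are active, at levels $j$ and $J+1-j$. The value is $1$.
- For each team and each $J<j\le J'$, only that team is active, at level $j$. The value is $(J+1)/j$.

The total weight is $pq(2J'-J)\le1$. Every team member has $R_m(j)=qj$ for $j\le J'$, so $r_\sigma=1$ for both kinds of scenario.

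A holder inside the pod of $\sigma$ has no open link into $N_\sigma$, and a holder outside the pod is not active. Therefore $\beta_h\le1$. We may take $M'=M-2s\ge M(1-1/p)$. Finally, as $J\to\infty$,

$$
\sum_\sigma q_\sigma u_\sigma|N_\sigma|=\frac{2pJ}{J+1}+2p\sum_{j=J+1}^{J'}\frac1j\ \longrightarrow\ 2p\Big(1+\ln\Big(\frac12+\frac s{2p}\Big)\Big).
$$

Lemma 5 and $2(p-1)\ge d-4$ prove (2).

For the consequences, first let $d\le M^{1/4}$. Part (1) gives at least $d\ln(M/d^2)$, while $\psi\le d(\ln(M/d^2)+2)$. For $M^{1/4}<d\le\sqrt{2M}$, use part (2). For larger $d$, use part (2) with $\lfloor\sqrt{2M}\rfloor$ classes. The requester-side lower bound follows from part (1) with $\min\{d,\lfloor\sqrt M\rfloor\}$ classes. ∎

### C. RQ2: is the requester-side constant sharp?

**Theorem 5 (Requester-side lower bound).** *$\rho_{\rm req}(M,M)\ge(1-o(1))\sqrt{3M}/2$.*

*Proof.* Let $\lambda=\sqrt{M/3}$. Call $M_1=\lceil M^{3/4}\rceil$ workers *heavy* and the rest *light*. All links are open. Fix $J$ and write $y=j/J$.

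At each level $j$, split each population into groups of the size shown below, omitting any remainder. Each group is the active set of one level-$j$ scenario.

| Population | Levels | Group size | Weight | Value |
|---|---|---|---|---|
| Light | $1\le j<J$ | $\lfloor\lambda/(y(1-y))\rfloor$ | $(2j-1)/(J^2\lambda)$ | $1-y$ |
| Heavy | $1\le j\le J$ | $\lfloor M_1/(\lambda y)\rfloor$ | $1/(J\lambda)$ | $\lambda^2/M_1$ |

A light worker has $R_m(j)\le y^2/\lambda$. Thus a light scenario has $r_\sigma\le y$ and $u_\sigma+r_\sigma\le1$. A heavy worker has $R_m(j)\le y/\lambda$, so a heavy scenario has $r_\sigma\le1$.

It follows that $\beta_h\le1$ for light workers and $\beta_h\le1+\lambda^2/M_1$ for heavy workers. Hence $\sum_h\beta_h\le M+\lambda^2=4M/3$.

Let $M\to\infty$ and then $J\to\infty$. For fixed $J$, all group sizes tend to infinity and are negligible relative to their populations, so rounding has no effect in the limit. The total light and heavy weights tend, respectively, to

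$$
3\int_0^12y^2(1-y)\,dy=\tfrac12\qquad\text{and}\qquad\int_0^1y\,dy=\tfrac12 .
$$

If their sum exceeds one, scale all weights down by a factor tending to one. This cannot increase any $\beta_h$.

The light scenarios contribute asymptotically $(M/\lambda)\int_0^12y(1-y)\,dy=\lambda$ to $\sum_\sigma q_\sigma u_\sigma|N_\sigma|$. The heavy scenarios also contribute asymptotically $\lambda$. Lemma 5 gives

$$
\rho_{\rm req}(M,M)\ge(1-o(1))\frac{2\lambda M}{4M/3}=(1-o(1))\frac{\sqrt{3M}}2 .\qquad∎
$$

### D. RQ3: is randomization necessary?

**Proposition 1 (Fixed placements).** *If every link has its own unknown cost, there is an instance on which every fixed placement has ratio at least $\lfloor M/2\rfloor$.*

*Proof.* Let $k=1$ and $w\equiv1$. Split the workers into two teams whose sizes differ by at most one. Give each team $M$ chunks, each with unit demand from every member of that team and no other demand.

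Given a placement, assign each holder to a team whose chunks it does not store. Make its links to that team free and its other links infinitely expensive. The placement has only local savings, which total at most $M$. Giving each holder a distinct chunk of its assigned team saves at least $M\lfloor M/2\rfloor$. ∎

### E. RQ4: which assumptions matter?

*Flat costs.* The sharp lower bounds use widely spread recomputation costs, but the square-root order does not need them. In (8), take $J=1$ and $d=\lfloor\sqrt M\rfloor$. This gives ratio at least $\lfloor\sqrt M\rfloor/2$ with a single recomputation cost for all workers and chunks.

*Depth-dependent costs.* Theorems 4(1) and 5 also hold for identical workers whose recomputation cost increases with depth. Replace each level-$j$ chunk by a path of $J+j$ chunks, and set $k=2J$ and $w=K^{\rm depth}$. Put requests at the tip with rate $u_\sigma K^{-(J+j)}$, and multiply fetch costs by $K^J$. A target contains at most one tip. Every other chunk is worth at most $u_\sigma/K$ to a requester, so the bounds are unchanged as $K\to\infty$.

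*Unequal budgets.* Some restriction on budgets is necessary. Take a requester with budget zero, a holder with budget one, and one chunk of level $j$ and value $2^{-j}$ for each $j\le J$. A lottery with probabilities $p_i$ saves at most $\sum_{i\ge j}p_i2^{-i}$ on the level-$j$ network. Multiplying by $2^j$ and summing over $j$ gives at most $2$. The same weighted sum of optima is at least $(1-1/K)J$. Thus the ratio is unbounded even for $M=2$ and $d=1$.

## VI. Related Work

**Prefix and cooperative placement.** The closest work is PrefixPlace [1], from which we take the model, the single-worker dynamic program, and WorkerGreedy. Its guarantee assumes known costs. It studies profile noise and source-oblivious variants experimentally. The placement algorithms of [3], [4] also take costs as input, and the independent rounding in Lemma 3(3) is the standard one used in [4]. Zhang [5] decomposes recomputation cost across known storage tiers, and Lemma 1 is a similar layer decomposition. For coded caching, Naderializadeh et al. [6] give a network-independent scheme that is approximately optimal for delivery delay. That objective differs from ours. We know of no earlier guarantee better than the factor $M$ of Section II-C for prefix placement with unknown link costs.

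**Oblivious optimization.** Goel and Estrin [7] and Goel and Post [8] construct aggregation trees that are good for every concave cost function. Our ratio is the maximization analogue of the oblivious ratio in [8], and reduction to extreme cost functions is standard in that setting. The logarithm for $d=1$ reflects the hedge over an unknown scale that appears in randomized search and one-way trading [9].

**Lotteries in social choice.** Replying to an adversary with a sample from its own distribution is the idea behind the stable lotteries of Cheng et al. [10]. Ebadian et al. [11] use such lotteries to obtain square-root distortion in voting. The third reply in (2) borrows this idea. What we add is the relaxed adversary (1), the tight dependence on $d$, and the joint accounting of local and remote savings in Theorem 3.

## VII. Conclusions and Future Work

For $M$ workers with equal budgets, not knowing $d$ goodputs costs a worst-case factor asymptotic to $\psi(M,d)$ in expected saving. The factor rises from $\ln M$ for one shared goodput to $\sqrt{2M}$ for arbitrary links, and a polynomial-time planner comes within $e/(e-1)$ of it. For one goodput per requester, the factor is asymptotic to $\sqrt{3M}/2$.

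Two questions remain. The lotteries attaining the sharp constants without a prior are obtained by minimax, and we do not know whether they can be sampled in polynomial time. It would also be useful to determine the tight ratio when each goodput is known to lie in a bounded interval.
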